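# When Does a Sample Count Twice? Adaptive Clustering on a Host Graph and the Travelling Salesman Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

With $T$ adaptively chosen pair samples, the best clustering algorithm for the Stochastic Block Model mis-classifies $n\exp(-(2+o(1))TD/n)$ nodes, for a divergence $D$ identified by Yun and Proutière. The factor 2 appears because each sample informs both of its endpoints. We ask how much of this double use survives when only the edges of a given host graph can be sampled, and we answer for two symmetric clusters. Let the length of an edge be the number of samples that yield one nat of evidence about it, and let HK be the Held–Karp bound on the shortest travelling salesman tour. On every connected host, no algorithm beats $n\exp(-(2+o(1))T/\mathrm{HK})$ errors. A polynomial-time algorithm attains this rate when the balls of the host grow superlinearly and $T/\mathrm{HK}\gg\log\log n$. We also determine the sharp budget for exact recovery on every connected host. Long cycles can raise it above the travelling salesman value by any factor between 1 and 2.

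## 1 Introduction

In the binary symmetric Stochastic Block Model (SBM), each of $n$ nodes carries a hidden label $\sigma_v\in\{\pm1\}$. Sampling a pair of nodes returns a fresh Bernoulli variable, with mean $p$ if the labels agree and $q$ otherwise. Yun and Proutière [1] let the learner choose pairs sequentially, with repetitions. For this model, they find that mis-classifying fewer than $s=o(n)$ nodes takes, to first order,

$$\frac{n\log(n/s)}{2\max\{KL(p,q),KL(q,p)\}}\tag{1}$$

samples. Each node needs $\log(n/s)$ nats of evidence, and every sample is credited to two nodes.

This accounting assumes that any two nodes can be compared. If only the edges of a tree are available, each edge has to be certified separately, and the factor 2 is lost. We identify the property of the available pairs that decides the optimal budget.

**Model.** The learner may sample only the edges of a known connected graph $G=(\mathcal V,E)$, the *host*. Labels are independent and uniform, and $\sigma_e=\sigma_u\sigma_v$ is the sign of $e=uv$. The parameters $p\ne q$ are known and may depend on $n$. As in [1], we assume that for some constant $\kappa$,

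$$\text{(A1)}\qquad \Big|\log\frac{p(1-q)}{q(1-p)}\Big|\le\kappa .$$

The number of samples $T$ may be a fixed budget or a stopping time. Errors are counted up to a global sign. For an integer $1\le s=o(n)$ we put $\Lambda=\log(n/s)$. Fewer than $s=1$ errors means exact recovery. Implicit constants depend only on $\kappa$, and w.h.p. means with probability tending to 1.

**Main results.** Give edge $e$ the length $c_e=1/KL(p,q)$ if $\sigma_e=1$, and $c_e=1/KL(q,p)$ otherwise. Let $\mathcal C=\{\partial S:S\subseteq\mathcal V\}$ be the set of cuts of $G$, including the empty one. Writing $x(F)=\sum_{e\in F}x_e$, define

$$\mathrm{HK}=\min\{c\cdot x:\ x\ge0,\ x(F)\ge2\text{ for all nonempty }F\in\mathcal C\}.$$

This equals the Held–Karp bound for the travelling salesman problem in the shortest-path metric of $(G,c)$ [11, 12]. We show that the optimal budget for fewer than $s$ errors is

$$(1+o(1))\,\tfrac12\,\mathrm{HK}\,\log(n/s).\tag{2}$$

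The lower bound holds on every host. For the upper bound, let $b(r)$ be the smallest number of nodes in a ball of radius $r$ in the graph distance. We assume that for some integer $r=r_n\ge1$,

$$\text{(A2)}\qquad \log(r\log n)=o(\Lambda)\quad\text{and}\quad \frac{b(r)}{r}=\omega\Big(\frac{\log n}{\Lambda}\Big).$$

When $s\le n^{1-\Omega(1)}$, this only asks that $b(r)/r\to\infty$ for some $r=n^{o(1)}$. It then covers cubic grids of dimension at least two, all hosts of diameter $n^{o(1)}$, and all hosts of growing minimum degree.

For exact recovery we need no condition on the host. Define

$$\Phi(w)=\log\sum_{F\in\mathcal C}e^{-w(F)},\qquad R_m=\min\{c\cdot w:\ w\ge0,\ \Phi(w)\le m\},\qquad R=R_1 .$$

On every connected host, the optimal budget for exact recovery is $(1+o(1))R$.

**Examples.** On any connected regular host of growing degree, (2) reduces to (1). For the remaining examples take $q=1-p$, so that all edges have the same length $c$.

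- A Hamiltonian host has $\mathrm{HK}=nc$. The square torus is therefore as good as the complete graph.
- A tree has $\mathrm{HK}=2(n-1)c$. The complete binary tree needs twice the budget.
- Attach disjoint triangles to a hub, by one edge each. Then $\mathrm{HK}=\frac53(n-1)c$, whereas the single-node constraints alone give $(1+o(1))nc$. A node-by-node analysis thus gives the wrong constant.
- On $n^{1-a}$ cycles of length $n^a$ sharing a node, $R\sim\frac{1+a}2\mathrm{HK}\log n$. Hence (A2) cannot be dropped.

**The role of the tour.** Collecting $w_e$ nats about edge $e$ costs about $c_ew_e$ samples, and the evidence against flipping a set $S$ is $w(\partial S)$. A tour crosses every cut twice, so $\Lambda/2$ nats on each of its edges put $\Lambda$ nats on every cut. The tour alone is still a poor design, because it has about $n^2/2$ minimum cuts. We show that under (A2), this multiplicity can be neutralized at negligible cost by tying a sparse random set of nodes together with a small, very reliable tree.

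## 2 Related Work

Adaptive sampling in the SBM was studied in [2], and its optimal rate was found in [1]. The latter allows any fixed number of clusters and unknown parameters, but every pair can be sampled. Clustering with a faulty oracle [3, 4] also allows all pairs. Basu et al. [5] consider queries that reveal the neighbors of a node.

Restricted measurement graphs have mainly been studied without adaptivity. Abbe et al. [6] and Chen, Suh and Goldsmith [7] give recovery conditions for general graphs. The conditions of [7] involve the size and number of small cuts, and are tight up to constants for homogeneous graphs. Chen et al. [8] obtain sharp thresholds for random samples on particular geometric graphs. We know of no earlier work giving the sharp optimal adaptive budget on general hosts.

For a fixed instance and error probability $\delta\to0$, Chernoff [9] expresses the optimal sample size through a max-min program, and Teo et al. [10] develop this approach for pairwise clustering. In our model, that program gives $\frac12\mathrm{HK}\log(1/\delta)$. We study $n\to\infty$, with $2^{n-1}$ hypotheses. Our results show that $\log(1/\delta)$ can then be replaced by $\log(n/s)$ under (A2), and that it cannot in general.

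The sum defining $\Phi$ is the standard union bound for network unreliability [13]. The general bound of $O(n^{2\alpha})$ on the number of $\alpha$-minimum cuts, used there, loses exactly the factor 2 that we study. Our Lemma 4 is a local form of the contraction argument, related to one of Goldreich and Ron [14]. Lemma 6 combines the sampling argument of [15] with greedy spanners [16]. Reserving a small part of the budget for doubtful cases is an idea from [1].

## 3 Fundamental Limits

The quantities HK and $R$ depend on the labels, so we compare them with $T$ inside the probability.

**Theorem 1.** *Assume (A1) and fix $\varepsilon\in(0,1)$. For every sequence of connected hosts and every algorithm:*

*(i) for any $s=o(n)$, $\ \mathbb P\big(\text{fewer than $s$ errors and } T\le(1-\varepsilon)\frac12\mathrm{HK}\,\Lambda\big)\to0$;*

*(ii) $\mathbb P\big(\text{no error and } T\le(1-\varepsilon)R\big)\to0$.*

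The proof, in Appendix A, starts from the fact that the true partition has posterior probability $e^{-\Phi(Q)}$, where $Q$ is the vector of log-likelihood ratios. A tangent plane of $\Phi$ bounds $\Phi(Q)$ by a linear statistic whose drift is controlled under any sampling rule. Linear algebra over $\mathbb F_2$ then relates $R_m$ to HK.

The next two statements evaluate the thresholds. They are proved in Appendix C.

**Proposition 1.** *On every connected host, $(\frac12-o(1))\mathrm{HK}\log n\le R\le\mathrm{HK}\log n$. If $b(r)/r\to\infty$, then*
$$R\le(\tfrac12+o(1))\,\mathrm{HK}\log(nr).$$
*The last bound is attained by cycles of length $r$ sharing a node, with $q=1-p$.*

**Proposition 2.** *If $G$ is connected and $d$-regular with $d\to\infty$, then w.h.p. $\mathrm{HK}=(1+o(1))\,n/\max\{KL(p,q),KL(q,p)\}$.*

We record some facts used throughout. Let $\bar c$ be the larger of the two possible lengths. Let $\xi$ be the log-likelihood ratio of one sample of $e$, for its true law against the other law. By (A1), $|\xi|\le\kappa$, so

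$$1/c_e=\mathbb E\xi=\mathbb E[\xi+e^{-\xi}-1]=\Theta(\mathbb E\xi^2).\tag{3}$$

The two possible values of $\mathbb E\xi^2$ are within a factor $e^\kappa$, hence $c_e=\Theta(\bar c)$. Single-node cuts and a doubled spanning tree then give $\mathrm{HK}=\Theta(n\bar c)$.

## 4 The Tour-and-Repair Algorithm

### 4.1 Algorithm and its optimality

Write $\ell=\log n$. To *test $e$ at level $a$* is to sample it afresh until the log-likelihood ratio leaves $(-a,a)$, and to return the favored sign. This is Wald's test [18]. It errs with probability at most $e^{-a}$ and uses at most $(a+\kappa)c_e$ samples on average.

To *check* an edge is to test it at level $3\ell$ and overwrite its stored sign. Repeated checks of an edge reuse the first result. A cycle is *frustrated* if its stored signs multiply to $-1$.

Tour-and-Repair (TR) takes a set $\mathcal W$ of designs, a tree $B\subseteq G$, a radius $L$ and a margin $h$. We use two settings.

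| Setting | $\mathcal W$ | $B$ | $L$ | $h$ |
|---|---|---|---|---|
| (i) | $w\ge0$ with $w(F)\ge\Lambda$ for all nonempty cuts | see §4.2.3 | $\lceil r\ell^2\rceil$ | $\log(r\ell^{20})$ |
| (ii), with $\Lambda=\ell$ | $w\ge0$ with $\Phi(w)\le1$ | one node | $n$ | $\log(\ell^{20})$ |

Let $g=2\lceil\log_2n\rceil$. We use the following standard fact.

**(F)** A multigraph on $k\le n$ vertices with no cycle of length at most $g$ has fewer than $2k$ edges.

Indeed, it would otherwise contain a subgraph of minimum degree at least 3, in which a ball of radius $g/2$ has more than $n$ vertices.

Scan the edges of $G$, keeping each one unless its ends are already joined by a path of fewer than $g$ kept edges. By (F), this *spanner* has fewer than $2n$ edges. It joins the ends of each $e\in E$ by a path $P_e$ of at most $g$ edges.

---
**Algorithm 1** Tour-and-Repair

**1. Learning the design.** Test every spanner edge at level $h$. Then repeat the following round until it changes no stored sign.
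- Predict each $\sigma_e$ by the product of the stored signs on $P_e$. Let $\hat c$ be the resulting lengths.
- Compute $w\in\arg\min_{\mathcal W}\hat c\cdot w$.
- Draw $\lceil\ell^2\rceil$ edges $e$ independently, with probabilities proportional to $w_e$. Check all edges of their paths $P_e$.

**2. Sparsification.** With $\eta=(h/\Lambda)^{1/3}$, find $w'\ge0$ supported on $O(n/\eta^2)$ edges such that $w(F)\le w'(F)\le(1+\eta)w(F)$ for all cuts. Let $H$ be its support together with a fixed spanning tree of $G$.

**3. Sampling.** Test each $e\in H$ at level $a_e=(1+3h/\Lambda)w'_e+2h$ and store the result. Then check the edges of $B$.

**4. Repair.** While $H\cup B$ has a frustrated cycle with at most $2L$ edges outside $B$, take one with the fewest such edges and check them.

**5. Output.** Label one node of $B$ by $+1$. Propagate labels with the stored signs, first along $B$, and then along shortest paths of $H$ from $B$.

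---

Step 2 uses the theorem of Batson, Spielman and Srivastava [17]: for every weighted graph and $\eta\in(0,1)$, such a reweighted subgraph exists and can be computed in polynomial time.

**Theorem 2.** *Assume (A1). For every sequence of connected hosts and of labellings $\sigma$, the following hold w.h.p.*

*(i) Under (A2), TR in setting (i) makes fewer than $s$ errors and uses at most $(1+o(1))\frac12\mathrm{HK}\,\Lambda$ samples. Its running time is polynomial in $n$ and $T$.*

*(ii) TR in setting (ii) makes no error and uses at most $(1+o(1))R$ samples.*

TR stops by itself, so it also succeeds with any fixed budget exceeding the threshold by a factor $1+\varepsilon$. We make no claim about running time in setting (ii).

### 4.2 The steps of TR and their analysis

The lemmas below are proved in Appendix B. Fix $\sigma$ and let $\mathrm{OPT}=\min_{\mathcal W}c\cdot w$. This is $\frac12\mathrm{HK}\,\Lambda$ in setting (i) and $R$ in setting (ii). In both cases $\mathrm{OPT}=\Theta(n\Lambda\bar c)$ and $h=o(\Lambda)$.

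Reserve an independent stream of samples for the check of each edge. With probability at least $1-1/n$, all these checks are correct. We may therefore analyze the idealized algorithm in which a check consumes its stream and returns the true sign. Each check then costs $O(\ell\bar c)$ samples on average, independently of the rest of the run. By Markov's inequality, any step with expected cost $o(n\Lambda\bar c)$ is negligible.

#### 4.2.1 Learning the design

The lengths are unknown, and a dense host has too many edges to sample each one. Predictions are rarely wrong, but the optimizer may favor exactly the wrong ones. The loop in Step 1 audits the design against this risk.

**Lemma 1.** *Step 1 uses $o(n\Lambda\bar c)$ samples in expectation. W.h.p., its output satisfies $c\cdot w\le(1+o(1))\mathrm{OPT}$.*

#### 4.2.2 Sparsification and sampling

Sparsification makes it affordable to add the margin $2h$ on every sampled edge.

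**Lemma 2.** *W.h.p., the tests of the edges of $H$ use at most $(1+o(1))\mathrm{OPT}$ samples.*

From now on we condition on Steps 1 and 2. Let $X\subseteq H$ be the set of edges whose test in Step 3 errs. Edges belong to $X$ independently, with probabilities at most $e^{-a_e}$. Note that $|H|=O(n\ell)$.

#### 4.2.3 The backbone

**Lemma 3.** *For any $r\ge1$ and $A\subseteq\mathcal V$, one can find in polynomial time a tree in $G$ that contains $A$ and has at most $5rn/b(r)+2r|A|$ edges.*

In setting (i), declare each node an *anchor* with probability $2\ell/L$, independently of everything else. Let $B$ be the tree that Lemma 3 gives for the anchors. Then $\mathbb E|B|\le5rn/b(r)+4n/\ell$. By (A2), checking $B$ costs $o(n\Lambda\bar c)$ samples in expectation.

Large components of $H\setminus X$ will contain anchors, so only small components can cause errors. These are controlled by the next lemma.

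**Lemma 4.** *Let $x\ge0$ be supported on a graph $H$, with $x(F)\ge1$ for all nonempty cuts. Delete each edge of $H$ independently with probability at most $e^{-tx_e-1}$, and let $C_v$ be the component of $v$ in what remains. Then for $1\le D<n$,*
$$\mathbb P(|C_v|\le D)\le16D^2e^{-t}.$$

#### 4.2.4 Repair

A frustrated cycle contains a wrong sign, so each round of Step 4 corrects at least one edge of $X$.

**Lemma 5.** *In setting (i), under (A2), w.h.p. Step 4 uses $o(n\bar c)$ samples and the output has fewer than $s$ errors.*

**Lemma 6.** *In setting (ii), w.h.p. Step 4 uses $o(n\bar c)$ samples and the output has no error.*

Adding the costs of the steps gives the sample bounds of Theorem 2. In setting (i), Step 1 solves at most $2n$ linear programs, whose constraints are separated by minimum cut computations. Step 4 computes shortest paths in the signed double cover of $H\cup B$. The running time is thus polynomial, and Theorem 2 follows.

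## 5 Conclusion

For two symmetric clusters on a host of superlinear growth, the optimal sampling strategy is a shortest fractional travelling salesman tour, and the error exponent is $2T/\mathrm{HK}$. As on the complete graph, the optimal proportions do not depend on the budget. On an arbitrary host, the exact recovery threshold is the convex program $R$. We leave open the case of more clusters, and the sharp threshold for $s>1$ when (A2) fails.

## A Proof of Theorem 1

Let $N_s=\sum_{j<s}\binom nj$. We first show that for $0<m<(n-1)\log2$,

$$\mathbb P\big(\text{fewer than $s$ errors},\ T\le(1-\varepsilon)R_m\big)\le N_se^{-m/2}+O\Big(\frac1{\varepsilon m}\Big).\tag{4}$$

**The posterior.** Let $Q_e$ be the total log-likelihood ratio of the samples of $e$, for its true law against the other law. Since $G$ is connected, partitions $\pm\tau$ correspond bijectively to cuts $F=\{e:\tau_e\ne\sigma_e\}$. The likelihood of $\tau$ relative to $\sigma$ is $e^{-Q(F)}$, whatever the sampling and stopping rules. The true partition therefore has posterior probability $e^{-\Phi(Q)}$.

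Given the observations and the algorithm's randomness, at most $N_s$ partitions differ from the output in fewer than $s$ nodes. Those with posterior probability at most $e^{-m/2}$ have total mass at most $N_se^{-m/2}$. Hence

$$\mathbb P(\text{fewer than $s$ errors},\ \Phi(Q)\ge m/2)\le N_se^{-m/2}.\tag{5}$$

**A tangent plane.** Condition on $\sigma$. Let $w$ attain $R_m$, and put $\nu=-\nabla\Phi(w)\in[0,1]^E$. The program is convex and strictly feasible, and $w\ne0$ because $\Phi(0)=(n-1)\log 2>m$. The Karush–Kuhn–Tucker conditions give $\Phi(w)=m$ and a number $\rho>0$ such that $\nu_e\le\rho c_e$, with equality when $w_e>0$. In particular, $\nu\cdot w=\rho R_m$. As $\Phi$ is convex on all of $\mathbb R^E$,

$$\Phi(Q)\ge m+\rho R_m-\nu\cdot Q .$$

A sample of $e$ changes $\nu\cdot Q$ by an amount with conditional mean $\nu_e/c_e\le\rho$. By (3) and $\nu_e\le1$, its conditional variance is $O(\rho)$.

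Let $M$ be the sum of the centered increments up to time $\min(T,\lfloor(1-\varepsilon)R_m\rfloor)$. Then $\mathbb EM^2=O(\rho R_m)$. On the event $T\le(1-\varepsilon)R_m$, we have $\Phi(Q)\ge m+\varepsilon\rho R_m-M$. Chebyshev's inequality gives

$$\mathbb P\big(\Phi(Q)<m/2,\ T\le(1-\varepsilon)R_m\mid\sigma\big)\le\frac{O(\rho R_m)}{(m/2+\varepsilon\rho R_m)^2}=O\Big(\frac1{\varepsilon m}\Big).$$

Together with (5), this proves (4).

**From $R_m$ to HK.** We claim that for $1\le m=o(n)$, uniformly in $\sigma$,

$$R_m\ge(\tfrac12-o(1))\,\mathrm{HK}\log(n/m).\tag{6}$$

Let $w$ attain $R_m$ and put $\theta=\log(n/m)-\log\log(n/m)$. Call a cut *light* if $w(F)<\theta$. Cuts form a vector space over $\mathbb F_2$. Choose light cuts $F_1,\dots,F_k$ forming a basis of the span of all light cuts. Their $2^k$ sums are distinct cuts, and $w$ is subadditive under symmetric difference. Thus

$$e^m\ge e^{\Phi(w)}\ge(1+e^{-\theta})^k,\qquad\text{so}\qquad k\le2me^\theta=o(n).$$

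Gaussian elimination gives a set $J$ of $k$ edges meeting every nonzero element of the span. Every nonempty cut then has weight at least $\theta$ under $w+\theta\mathbf 1_J$. Consequently $\frac\theta2\mathrm{HK}\le R_m+\theta k\bar c$. Since $k\bar c=o(\mathrm{HK})$, (6) follows.

**Part (i).** Take $m=s\Lambda^2$. Then $m\to\infty$, $\log(n/m)\sim\Lambda$, and $N_se^{-m/2}\le e^{s(\Lambda+1)-s\Lambda^2/2}\to0$. Apply (6), and (4) with $\varepsilon/2$.

**Part (ii).** Take $s=1$ and $m=\log\log n$. If $\Phi(w)\le m$, adding $m$ to each edge of a spanning tree brings $e^\Phi$ down to at most $1+e^{-m}(e^m-1)\le e$. Hence $R\le R_m+mn\bar c$, and (6) yields $R_m\ge(1-o(1))R$. Apply (4) with $\varepsilon/2$ and $N_1=1$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

The initial tests cost $O(nh\bar c)$ on average and leave at most $2n\ell^{-20}$ wrong signs on average. Every round except the last corrects one of them, and each round makes $O(\ell^3)$ checks. The expected cost of the loop is thus $O((1+n\ell^{-20})\ell^4\bar c)=o(n\bar c)$.

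Suppose that in some round the mispredicted edges carry at least a fraction $\ell^{-1/2}$ of the mass of $w$. Drawing one of them exposes a wrong sign, so this round is the last with probability at most $e^{-\ell^{3/2}}$. There are at most $2n$ rounds. Hence w.h.p. the final design satisfies $c\cdot w\le(1+o(1))\hat c\cdot w$.

Let $w^*$ attain OPT; it depends only on $\sigma$. An edge $e$ can be mispredicted, in any round, only if $P_e$ contained a wrong sign initially. This has probability at most $g\ell^{-20}$. By Markov's inequality, w.h.p. such edges carry a fraction $o(1)$ of $w^*$. Therefore $\hat c\cdot w\le\hat c\cdot w^*\le(1+o(1))\mathrm{OPT}$. ∎

### B.2 Proof of Lemma 2

Let $c_\pm$ be the lengths of edges of sign $\pm1$, and let $F_\sigma$ be the cut between the two clusters. Then

$$c\cdot w=\frac{c_+}2\sum_vw(\partial\{v\})+(c_--c_+)\,w(F_\sigma).$$

The cost is thus determined by cut values, and $c\cdot w'\le(1+O(\eta))\,c\cdot w$. Also $|H|h=O(n\Lambda\eta)$. On the event of Lemma 1, it follows that

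$$\sum_{e\in H}c_e(a_e+\kappa)\le(1+o(1))\mathrm{OPT}.$$

Suppose that the test of $e$ takes $T_e$ samples and ends with log-likelihood ratio $Q_e\le a_e+\kappa$. Given the design, the variables $M_e=Q_e-T_e/c_e$ are independent. By Wald's identities and (3), they are centered, with variance $O(a_e+\kappa)$. Finally,

$$\sum_eT_e\le\sum_ec_e(a_e+\kappa)-\sum_ec_eM_e,$$

and the last sum has variance $O(n\Lambda\bar c^{\,2})=o(\mathrm{OPT}^2)$. ∎

### B.3 Proof of Lemma 3

Choose a maximal set of centers at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, so there are at most $n/b(r)$ centers. Assign each node to a nearest center, which is within distance $2r$. The resulting cells have a connected adjacency graph, and centers of adjacent cells are within distance $4r+1\le5r$. Join the centers along a spanning tree of that graph, join each node of $A$ to its center, and take a spanning tree of the union. ∎

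### B.4 Proof of Lemma 4

By monotonicity, we may take the deletion probabilities equal to $e^{-tx_e-1}$. Call this law $\mathbb P_t$, and let $t_0=2\log(2D)$. The claim is trivial unless $t\ge t_0+\log4$.

Fix $S\ni v$ with $|S|\le D$ and $H[S]$ connected, and let $\alpha=x(\partial S)\ge1$. Then

$$\mathbb P_t(C_v=S)=e^{-t\alpha-|\partial S\cap H|}\,\pi_S(t),\tag{7}$$

where $\pi_S(t)$ is the probability that the surviving edges inside $S$ connect $S$.

We claim that $\pi_S(t_0)\ge4^{-\alpha}$. Generate the surviving edges in two independent stages. First, each edge arrives at rate $x_e$ during $[0,t_0]$. Second, each edge is added with probability $1-1/e>1/2$.

Suppose that $S$ consists of $j$ components at some time in the first stage. Each has boundary weight at least 1, so the edges between them have total rate at least $(j-\alpha)/2$. The time to reach at most $\lceil\alpha\rceil$ components is therefore dominated by a sum of independent exponentials of rates $\frac12,\frac22,\dots,\frac{|S|}2$. This sum has the law of the maximum of $|S|$ independent exponentials of rate $\frac12$. It exceeds $t_0$ with probability at most $De^{-t_0/2}=\frac12$.

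Once there are at most $\lceil\alpha\rceil$ components, at most $\lceil\alpha\rceil-1$ specified edges from the second stage connect $S$. Hence $\pi_S(t_0)\ge2^{-\lceil\alpha\rceil}\ge4^{-\alpha}$.

Using (7), $\pi_S(t)\le1$ and $\alpha\ge1$, we get

$$\mathbb P_t(C_v=S)\le(4e^{t_0-t})^\alpha\,\mathbb P_{t_0}(C_v=S)\le16D^2e^{-t}\,\mathbb P_{t_0}(C_v=S).$$

Summing over $S$ proves the lemma. ∎

### B.5 Proof of Lemma 5

Step 4 makes at most $2L|X|$ checks. Its expected cost is $O(L|H|e^{-2h}\ell\bar c)=o(n\bar c)$.

Call $v$ *good* if $H\setminus X$ contains a path of length at most $L$ from $v$ to an anchor. By (A2), $L<n$. Apply Lemma 4 with $x=w'/\Lambda$, $t=\Lambda+3h$ and $D=L$. If $|C_v|>L$, then at least $L$ nodes lie within distance $L$ of $v$ in $H\setminus X$. The anchors are independent of $H$ and $X$, so these nodes include no anchor with probability at most $n^{-2}$. The expected number of nodes that are not good is thus at most

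$$16nL^2e^{-\Lambda-3h}+1/n=o(s).$$

W.h.p. there are fewer than $s$ of them.

It remains to see that every good node $v$ is labelled correctly. Its label comes from a path of length at most $L$ to $B$. Close this path into a walk, using $B$ and the error-free path from an anchor to $v$. If the label were wrong, the stored signs on this walk would multiply to $-1$. The walk would then contain a frustrated cycle with at most $2L$ edges outside $B$, which is impossible after Step 4. ∎

### B.6 Proof of Lemma 6

Generate $X$ in two stages. First put each $e\in H$ in a set $Y$ independently, with probability $e^{-w'_e-h}$. Then put each $e\in Y$ in $X$ independently, with the appropriate probability, which is at most $\delta=e^{-h}$. Every nonempty cut meets $H$, so

$$\mathbb P(H\setminus Y\text{ is disconnected})\le e^{-h}\sum_{F\ne\emptyset}e^{-w'(F)}\le(e-1)\delta .$$

Condition on a set $Y$ for which $H\setminus Y$ is connected. For $e\in X$, let $\lambda_e$ be the distance between its ends in $H\setminus X$. As long as the sign of $e$ is wrong, $e$ lies on a frustrated cycle of length $\lambda_e+1\le n$. Step 4 therefore corrects all of $X$, and the output is exact. Since Step 4 always picks a shortest frustrated cycle, a round that corrects $e$ makes at most $\lambda_e+1$ checks. It remains to bound $\sum_{e\in X}\lambda_e$.

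Fix an integer $1\le D\le n$. As in Lemma 3, split $\mathcal V$ into at most $n/D$ cells, each of diameter at most $4D$ in the distance of $H\setminus Y$. Scan $Y$ in a fixed order, building a multigraph on the cells. Call $e$ *far* if the cells of its ends are not yet joined by a path of fewer than $g$ kept edges. Keep $e$ if it is far and not in $X$.

By (F), fewer than $2n/D$ edges are kept. Whether $e$ is far is decided before we look at whether $e\in X$. Hence

$$\mathbb E\,\#\{e\in X:\ e\text{ is far}\}\le\frac\delta{1-\delta}\cdot\frac{2n}D\le\frac{4\delta n}D .$$

An edge of $X$ that is not far has $\lambda_e\le5Dg$. Summing over $D=1,2,4,\dots\le n$ gives

$$\mathbb E\sum_{e\in X}\lambda_e\le5g\delta|H|+\sum_D10Dg\cdot\frac{4\delta n}D=O(\delta n\ell^2).$$

The expected cost of Step 4 is therefore $O(\delta n\ell^3\bar c)=o(n\bar c)$. ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

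**General hosts.** The lower bound is (6). For the upper bound, put weight $\log n$ on a minimum spanning tree. A cut is determined by its intersection with the tree, so $\Phi\le(n-1)\log(1+1/n)\le1$.

This tree has length at most HK. Indeed, suppose that the edges shorter than $u$ form $k\ge2$ components. The tree then has $k-1$ edges of length at least $u$, while any feasible $x$ has mass at least $k$ on edges of length at least $u$. Integrate over $u$.

**Superlinear growth.** Let $L=\lceil r\ell^2\rceil$. If $L\ge n$, the claim follows from $R\le\mathrm{HK}\log n$. Otherwise, sparsify half of an optimal Held–Karp solution with $\eta=\ell^{-1/3}$. As in Lemma 2, this gives $x$ with all nonempty cuts of weight at least 1, with $c\cdot x\le(\frac12+o(1))\mathrm{HK}$, and with a support $H$ of size $o(n\ell)$.

Choose anchors and $B$ as in §4.2.3, so that $\mathbb E|B|=o(n)$. With $t=\log(nL\ell)$, let

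$$w=tx+2\cdot\mathbf 1_H+2\ell\cdot\mathbf 1_B .$$

W.h.p., $c\cdot w\le(\frac12+o(1))\mathrm{HK}\log(nr)$.

Delete the edges of $H$ independently with probabilities $e^{-tx_e-1}$. By Lemma 4, the expected number of components with size in $(D/2,D]$ is at most $32nDe^{-t}$. Summing over $D=L,L/2,\dots$ shows that w.h.p. all components have more than $L$ nodes. W.h.p. each of them then contains an anchor.

By monotonicity, deleting each edge of $G$ with probability $\min(1,2e^{-w_e})$ leaves $G$ connected w.h.p., since all of $B$ survives w.h.p. Fix anchors for which the cost bound holds and this connection probability is at least $1/2$.

We conclude with the random-cluster coupling [19]. Draw a cut $F$ with probability $e^{-w(F)-\Phi(w)}$. Delete its edges, and delete every other edge with probability $e^{-w_e}$. The deleted set has the product law with parameters $e^{-w_e}$, reweighted by $2^{\#\text{components}}$. Given the states of all other edges, $e$ is thus deleted with probability at most $2e^{-w_e}$. The remaining graph is therefore connected with probability at least $1/2$, and connectedness forces $F=\emptyset$. Hence $e^{-\Phi(w)}\ge1/2$, and $w$ is feasible for $R$.

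**Cycles sharing a node.** Take $k$ cycles of length $r\ge3$, with all edges of length $c$. The cuts are the edge sets meeting every cycle an even number of times, so $\mathrm{HK}=krc$. By symmetry and convexity, $R$ is attained by a constant weight $\log(1/z)$, where

$$\sum_{j\ge2\text{ even}}\binom rjz^j=e^{1/k}-1 .$$

The left side lies between $\binom r2z^2$ and $\cosh(rz)-1$. Thus $z^{-2}=\Theta(kr^2)=\Theta(nr)$, and $R\sim\frac12\mathrm{HK}\log(nr)$. ∎

### C.2 Proof of Proposition 2

Let $c_{\min}$ be the smaller length. Fix a sign that has this length, and call the edges of that sign *short*. Single-node cuts give $\mathrm{HK}\ge nc_{\min}$.

For the upper bound, let $\gamma=d^{-1/3}$, and let $A$ contain each node independently with probability $d^{-1/2}$. Call a node *typical* if it has at least $(1-\gamma)d/2$ short edges, of which at least $\sqrt d/4$ lead to $A$. Each node is typical with probability $1-o(1)$. By Lemma 3 with $r=1$, w.h.p. some tree with $o(n)$ edges contains $A$ and all atypical nodes.

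Put weight 2 on this tree, and add weight $4/((1-2\gamma)d)$ to each short edge. A nonempty cut that misses the tree has the form $\partial S$, where $S$ consists of typical nodes outside $A$. There are two cases.

- If $|S|\le\gamma d/2$, any node of $S$ has at least $(1-2\gamma)d/2$ short edges leaving $S$.
- Otherwise, at least $\gamma d^{3/2}/8\ge d$ short edges go from $S$ to $A$, for large $d$.

In both cases the cut has weight at least 2. Edge signs are pairwise independent, so w.h.p. there are $(1+o(1))nd/4$ short edges. The total cost is $(1+o(1))nc_{\min}$. ∎
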